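\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Online Allocation with Non-Concave Regularizers\\ by Adaptive Re-Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
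\maketitle

\begin{abstract}
This paper determines the regret of online resource allocation with hard constraints, unknown i.i.d.\ requests, and an arbitrary Lipschitz non-separable regularizer. Existing regret theory needs the regularizer to be concave, and its Lagrangian methods can incur linear regret otherwise. We propose an algorithm that approximately re-solves for a consumption target $O(\log T)$ times. Under smoothness and local second-order growth of the expected dual function, and with no non-degeneracy condition, its regret is $O(\log T+I_T)$, where $I_T$ is an explicit integral of second differences of the fluid value. When rewards are noisy, we prove a matching lower bound: on average over any fixed small neighborhood of any instance, no algorithm improves on $I_T$ by more than a constant factor and an additive $O(\log T)$. A dichotomy follows. The minimax regret is $O(\log T)$ for every concave regularizer and $\Theta(T^{2/3})$ for every other one. Locally, every exponent in $(0,2/3]$ occurs, yet the regret is logarithmic after almost every small linear perturbation of the rewards. One algorithm attains all of these rates without knowing which applies.
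\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker serves a stream of requests from fixed budgets and must answer each request before seeing the next. Often the objective also depends on the total consumption of the resources. The regularized model of \citet{BLM} captures this by adding a function $r$ of the average consumption to the cumulative reward. For unknown i.i.d.\ requests, \citet{MCTX} showed that adaptive re-solving achieves $O(\log T)$ regret under second-order growth and non-degeneracy conditions. In their setting, a regularizer does not change the order of the regret.

This theory assumes that $r$ is concave. Many objectives that depend on total consumption are not. Suppliers give volume discounts, contracts pay bonuses for reaching a delivery level, penalties are capped, and fairness is sometimes judged by a median instead of a minimum. Concavity is also more than a technical convenience. Dual algorithms see $r$ through its conjugate, so they cannot distinguish $r$ from its concave envelope, and their regret can be linear (Remark~\ref{rem:linear}).

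Without concavity there is a new difficulty, even with unlimited computation. Two distant consumption plans can be almost equally good, while every compromise between them is bad. The decision maker must follow some plan while learning which is better, and each period spent on a plan that is later abandoned has a cost. We ask what the optimal regret is for a given regularizer and request distribution, and whether one algorithm attains it.

\subsection{Contributions}

\textit{A formula for the regret.} Let $\Psi(\theta)$ be the optimal fluid value when a subsidy $\theta\in\R^m$ is paid per unit of consumption. We show that the regret is governed by
\[
I_T=\int_{\R^m}\min\Big\{\frac{\Psi(h)+\Psi(-h)-2\Psi(0)}{\norm h^2},\ T\norm h^2\Big\}^2\frac{dh}{\norm h^m}.
\]
Theorem~\ref{thm:upper} gives regret $O(\log T+I_T)$ on every regular instance. Theorem~\ref{thm:lower} gives a matching lower bound, averaged over subsidies near any such instance with noisy rewards. There is no logarithmic factor between the two bounds.

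\textit{Re-solving without an exploration schedule.} Our algorithm repeatedly picks the consumption target that looks best given what has already been consumed. It has no commitment time to tune. Past decisions make a change of target more and more expensive, and we prove that this effect alone stops the search at the right time, up to constants. The algorithm uses $O(\log T)$ inexact solves and needs no initial estimate.

\textit{Concavity is the exact boundary.} Every concave regularizer admits $O(\log T)$ regret, and every non-concave one has minimax regret $\Theta(T^{2/3})$ (Theorem~\ref{thm:dich}). The concave case already dispenses with the non-degeneracy condition whose necessity \citet{MCTX} left open. Near a fluid optimum that is flat to order $\ell>2$, the optimal regret is $\Theta(T^{(2\ell-4)/(3\ell-4)})$. For every regularizer, almost every small subsidy gives logarithmic regret.

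\subsection{Related Work}

\subsubsection{Online Linear Allocation}
Re-solving with updated budgets gives bounded regret for non-degenerate problems with finitely many types \citep{JK}. With continuous rewards, the optimal regret under regularity and non-degeneracy conditions is logarithmic \citep{LY,Bray}. For known distributions, \citet{JMZ} and \citet{CW} obtain logarithmic or squared-logarithmic regret without non-degeneracy. \citet{BKK} and \citet{Zhang} find polynomial rates up to $\sqrt T$, caused by a shortage of requests near the acceptance threshold. Our polynomial rates have a different cause: they occur with Gaussian rewards and reach $T^{2/3}$.

We borrow two ideas from this literature. Our schedule combines the doubling epochs of \citet{AWY} with the shrinking epochs of \citet{MCTX}; \citet{LWZ} also concentrate re-solving at both ends of the horizon. Our analysis tracks the best value that remains achievable, as in the compensated coupling of \citet{VB}.

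\subsubsection{Online Convex and Non-Convex Allocation}
\citet{AD} and \citet{BLM} obtain $O(\sqrt T)$ regret for general concave non-separable objectives. Faster rates are known for smooth objectives \citep{AD} and for concave welfare functions \citep{BX,YKK}. The closest work is \citet{MCTX}, whose model and inexact adaptive re-solving we build on. They allow non-concave per-period rewards but require a concave regularizer.

Non-convex functions of total load have been studied through competitive ratios. \citet{Thang} gives primal-dual algorithms for non-convex costs, and \citet{SL} use re-solving for allocation with increasing returns and an uncertain number of customers. We know of no earlier characterization of additive regret for non-concave regularizers. The exponent $2/3$ is familiar from bandits with switching costs \citep{DDKP}; here it arises with full information.

\subsection{Notations}
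We write $\norm\cdot$ for the Euclidean norm, $\mathbb B(p,s)$ for a closed ball, and $\preceq$ for the coordinatewise order. Constants $c,C>0$ may change from line to line. They depend only on $m$, the constants in the assumptions, and the parameters $M,\bar\lambda$ in \eqref{eq:param}. The relation $x\lesssim y$ means $x\le Cy$. We assume $T\ge2$, and all optimizers are selected measurably.

\section{Regularized Online Allocation without Concavity}

Requests $(f_t,b_t)$ are drawn i.i.d.\ from an unknown distribution $\cP$. The action set $\cX\subset\R^n$ is compact and contains $0$, the reward $f_t:\cX\to\R$ is continuous, and $b_t\in\R^{m\times n}$. The offline problem is
\begin{equation}\label{eq:main}
\max_{x_t\in\cX}\ \sum_{t=1}^Tf_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^Tb_tx_t\Big)\qquad\text{s.t.}\quad\sum_{t=1}^Tb_tx_t\preceq Td .
\end{equation}
No convexity or concavity is imposed on $\cX$, $f_t$ or $r$. An online algorithm $A$ knows $T,d,r$, chooses $x_t$ after seeing the first $t$ requests, may randomize, and must never exceed the budget. Let $R(A|\cP)$ be its expected objective and $R^*(\cP)$ the expected optimal value of \eqref{eq:main}. Then $\Reg(A|\cP)=R^*(\cP)-R(A|\cP)$.

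\subsection{The fluid problem}
We dualize the requests but leave the regularizer in primal form. For a price $\lambda\in\R^m$, let
\[
\phi_t(\lambda)=\max_{x\in\cX}\{f_t(x)-\lambda^\top b_tx\},\qquad D(\lambda)=\E\phi_t(\lambda),\qquad\bar D_t(\lambda)=\frac1t\sum_{s\le t}\phi_s(\lambda),
\]
and let $\tilde x_t(\lambda)$ be a maximizer. The vector $-b_t\tilde x_t(\lambda)$ is a subgradient of $\phi_t$, so $\E b_t\tilde x_t(\lambda)=-\nabla D(\lambda)$ when $D$ is differentiable. The fluid reward at consumption rate $a$ is the closed concave function
\[
F(a)=\inf_{\lambda\in\R^m}\{D(\lambda)+\lambda^\top a\}.
\]
The feasible rates form the convex set $\cA=\{a\preceq d:F(a)>-\infty\}$. Define
\begin{equation}\label{eq:fluid}
\Psi(\theta)=\max_{a\in\cA}\{F(a)+r(a)+\theta^\top a\},\qquad\gap(a)=\Psi(0)-F(a)-r(a).
\end{equation}
Fix $a^*\in\cA$ with $\gap(a^*)=0$; it need not be unique. The function $\Psi$ is convex for every $r$. Put
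\begin{gather}
\Delta_h(\theta)=\Psi(\theta+h)+\Psi(\theta-h)-2\Psi(\theta),\qquad
J_T(\theta,h)=\min\Big\{\frac{\Delta_h(\theta)}{\norm h^2},\,T\norm h^2\Big\}^2,\notag\\
I_T(\theta)=\int_{\R^m}J_T(\theta,h)\frac{dh}{\norm h^m},\qquad I_T=I_T(0).\label{eq:I}
\end{gather}
Informally, subsidies $\pm h$ take about $\norm h^{-2}$ periods to tell apart, and their optimal plans are about $\rho=\Delta_h/\norm h$ apart. Changing plan after that time costs $\rho^2\norm h^{-2}$, the square of the first term in $J_T$. The second term marks the point at which it becomes cheaper to keep the wrong plan.

\subsection{Assumptions}

\begin{assumption}[Arrivals]\label{a:bdd}
Almost surely $\norm{b_tx}\le\bar b$ for all $x\in\cX$. Moreover, $\E\max_{x\in\cX}|f_t(x)|\le\bar f$ and $\min_id_i\ge\underline d>0$.
\end{assumption}

Thus $F\le\bar f$, $F(0)\ge-\bar f$, and $F=-\infty$ outside $\mathbb B(0,\bar b)$. In particular, $\Psi$ is $\bar b$-Lipschitz, so
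\begin{equation}\label{eq:worst}
J_T(\theta,h)\le\min\{4\bar b^2\norm h^{-2},\,T^2\norm h^4\},\qquad I_T(\theta)\lesssim T^{2/3}.
\end{equation}

\begin{assumption}[Regularizer]\label{a:reg}
The function $r:\R^m\to\R$ is $G$-Lipschitz.
\end{assumption}

Besides the usual concave examples, this covers the following.
\begin{enumerate}
\item \textbf{Volume discounts}: $r(a)=-\sum_ic_i(a_i)$ with concave piecewise linear tariffs $c_i$.
\item \textbf{Delivery bonuses}: $r(a)=\sum_i\min\{(a_i-l_i)^+,w_i\}$.
\item \textbf{Capped penalties}: $r(a)=-\sum_i\min\{|a_i-l_i|,w_i\}$.
\item \textbf{Quantile fairness}: $r(a)$ is the $j$-th smallest of the ratios $a_i/d_i$. The case $j=1$ is max-min fairness.
\end{enumerate}

\begin{assumption}[Regularity of the dual function]\label{a:dual}
There are $\alpha,\beta,\bar p>0$ and $\delta\in(0,1]$ such that:
\begin{enumerate}
\item[3.1] (smoothness) $D$ has a $\beta$-Lipschitz gradient on $\R^m$.
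\item[3.2] (local second-order growth) For every $a\in\cA$ with $\gap(a)\le\delta$, there is $p\in\mathbb B(0,\bar p)$ such that $\nabla D(p)=-a$ and $D$ is $\alpha$-strongly convex on $\mathbb B(p,\delta)$.
\end{enumerate}
\end{assumption}

These are the counterparts of the smoothness and growth conditions of \citet{MCTX}. Consider accept/reject decisions, where $D(\lambda)=\E(v_t-\lambda^\top b_t)^+$. Smoothness holds if $v_t$ has a bounded conditional density. Strong convexity near $p$ holds if that density is bounded below near $p^\top b_t$ and $\E b_tb_t^\top$ is positive definite. We assume neither strict complementarity, nor stable binding constraints, nor any growth of $\gap$.

We next remove the constraints by an exact penalty. Fix
\begin{equation}\label{eq:param}
M\ge2\bar f+(G+1)\bar b,\qquad\bar\lambda\ge\max\{\bar p,\ G+M/\underline d+1\},\qquad\Lambda=\mathbb B(0,\bar\lambda).
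\end{equation}
For $a\in\R^m$ define
\[
\tilde r(a)=r(a)-M\Big(\max_i\frac{a_i}{d_i}-1\Big)^+,\quad
\tilde F(a)=\min_{\lambda\in\Lambda}\{D(\lambda)+\lambda^\top a\},\quad
g(a)=\Psi(0)-\tilde F(a)-\tilde r(a).
\]
Let $p(a)$ be a minimizer in $\tilde F(a)$, and put $p^*=p(a^*)$. Note that $\tilde r$ is $(\bar\lambda-1)$-Lipschitz. Assumptions \ref{a:bdd}--\ref{a:dual} are in force from here on.

\begin{lemma}\label{lem:pen}
For every $a\in\R^m$ there is $a'\in\cA$ with $\gap(a')+\norm{a-a'}\le g(a)$. Moreover, $g(a^*)=0$.
\end{lemma}

\section{Dual Convergence}

Empirical optimal prices need not converge when the fluid problem has several solutions. We therefore control the whole empirical dual function, and then measure how far its error can move a solution. Write
\[
B(\lambda,q)=D(\lambda)-D(q)-\nabla D(q)^\top(\lambda-q).
\]
Call $q\in\Lambda$ \emph{regular} if $D$ is $\alpha$-strongly convex on $\mathbb B(q,\delta/4)$.

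\begin{lemma}\label{lem:reg}
There are constants $\gamma,\delta_1>0$ such that:
\begin{enumerate}
\item[(i)] If $q$ is regular, then $\min\{B(\lambda,q),B(q,\lambda)\}\ge\gamma\norm{\lambda-q}^2$ for all $\lambda\in\Lambda$.
\item[(ii)] If $g(a)\le\delta_1$, then every $q\in\Lambda$ within distance $\delta/4$ of $p(a)$ is regular.
\item[(iii)] $\nabla D(p^*)=-a^*$, and $\gamma\norm{p(a)-p^*}\le\norm{a-a^*}$ for all $a\in\R^m$.
\end{enumerate}
\end{lemma}

Let $e_t=\bar D_t-D$, and let $\Lip(e_t)$ be its Lipschitz constant on $\Lambda$.

\begin{theorem}[Uniform dual convergence]\label{thm:conv}
For all $t\ge1$, $\ \E\sup_{s\ge t}\Lip(e_s)^4\lesssim t^{-2}$.
\end{theorem}

The effect of an error of size $\eps$ is described by $\kappa(\eps)=\eps^{-2}\max_{\norm h\le\eps}\Delta_h(0)$. Since $h\mapsto\Delta_h(0)$ is convex and vanishes at $0$, the function $\eps\kappa(\eps)$ is nondecreasing.

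\begin{lemma}\label{lem:curv}
There is a number $H$ with $1\le H\lesssim1+I_T$ such that, with $\eps_\circ=H^{1/4}T^{-1/2}$:
\begin{enumerate}
\item[(i)] $\kappa(\eps)\le\sqrt H$ for $\eps\ge\eps_\circ$, and $\int_{\eps_\circ}^\infty\kappa(\eps)^2\,d\eps/\eps\le H$.
\item[(ii)] For all $a\in\R^m$ and $\eps>0$,
\[
\eps\norm{p(a)-p^*}-g(a)\lesssim\eps^2\big(1+\kappa(\eps/\gamma)\big)\lesssim H^{3/4}(\eps^2+T^{-1}).
\]
\end{enumerate}
\end{lemma}

\section{Algorithm Framework}

Set $t_0=0$ and, until $t_K=T$, define
\[
N_k=T-t_k,\qquad n_k=\max\{1,\min(t_k,\lfloor N_k/2\rfloor)\},\qquad t_{k+1}=t_k+n_k .
\]
Epoch $k$ consists of the periods $t_k<t\le t_{k+1}$. If $k\ge1$ and $3t_k\le T$, then $n_k=t_k=2^{k-1}$. If $3t_k>T$, then $n_k\ge N_k/3$. Hence $K\lesssim\log T$. Also $N_{K-1}=1$, and
\begin{equation}\label{eq:sched}
n_k\le\min\{t_k,N_k,2n_{k-1}\}\quad(1\le k<K),\qquad n_k\le N_{k+1}\quad(k\le K-2).
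\end{equation}

Before each epoch, Algorithm~\ref{alg} chooses a target $a_k$ for the average consumption over the \emph{whole} horizon. It then chooses a price at which the remaining requests are predicted to bring the total to $Ta_k$.

\begin{algorithm}[ht]
\caption{Re-solving for the target}\label{alg}
\begin{algorithmic}
\REQUIRE $T,d,r,\bar b$, and $M,\bar\lambda$ as in \eqref{eq:param}. Set $\lambda_0=0$ and $S(0)=0$.
\FOR{$k=0,\dots,K-1$}
\STATE If $k\ge1$, find $a_k$ that is optimal to within $N_k/t_k$ in
\begin{equation}\label{eq:solve}
\max_{a\in\R^m}\ \min_{\lambda\in\Lambda}\ \big\{N_k\bar D_{t_k}(\lambda)+\lambda^\top(Ta-S(t_k))+T\tilde r(a)\big\},
\end{equation}
and $\lambda_k\in\Lambda$ that solves the inner problem at $a=a_k$ to within $N_k/t_k$.
\FOR{$t=t_k+1,\dots,t_{k+1}$}
\STATE Observe $(f_t,b_t)$. Set $\tilde x_t=\tilde x_t(\lambda_k)$ and $S(t)=S(t-1)+b_t\tilde x_t$.
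\STATE Play $x_t=\tilde x_t$ if $S(s)\preceq Td-\bar b\mathbf 1$ for all $s<t$. Otherwise play $x_t=0$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is feasible on every sample path. It follows the plan $\tilde x_t$ through time
\[
\tau=\min\big(\{T\}\cup\{t\ge0:S(t)\not\preceq Td-\bar b\mathbf 1\}\big).
\]
The order of the maximum and minimum in \eqref{eq:solve} matters, since exchanging them gives a Lagrangian relaxation. The outer search can be restricted to $\mathbb B(0,\bar b)$, and its objective is $O(T)$-Lipschitz. For fixed $m$, a grid search therefore reduces \eqref{eq:solve} to polynomially many convex programs.

\section{Regret Analysis}

\subsection{Regret upper bound}

\begin{theorem}[Regret upper bound]\label{thm:upper}
Under Assumptions \ref{a:bdd}--\ref{a:dual}, Algorithm~\ref{alg} satisfies
\[
\Reg(A|\cP)\lesssim\log T+I_T\qquad\text{and}\qquad T\Psi(0)-R(A|\cP)\lesssim\log T+I_T .
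\]
\end{theorem}

We describe the steps here and prove them in the Supplement. For $1\le k<K$ let
\[
\eps_k=\max\Big\{t_k^{-1/2},\ \sup_{s\ge t_k}\Lip(e_s)\Big\},\qquad\eta_k=\frac{N_k\eps_k}{\sqrt{n_k}}.
\]
The sequence $(\eps_k)_{k\ge1}$ is nonincreasing, and $\E\eps_k^4\lesssim t_k^{-2}$. With $\eps_0=0$, collect the noise in
\[
\zeta_k=\sum_{t\text{ in epoch }k}\big(b_t\tilde x_t+\nabla D(\lambda_k)\big),\qquad z_k=1+\frac{\norm{\zeta_k}^2}{n_k}+n_k\eps_k^2,\qquad Z=\sum_{k<K}z_k .
\]
Each $\zeta_k$ is a sum of $n_k$ bounded martingale differences, so $\E Z\lesssim\log T$.

Let $V_k=\sum_{j<k}\sum_{t\text{ in epoch }j}[f_t(\tilde x_t)-\phi_t(\lambda_j)+D(\lambda_j)]$. This is the planned reward with a mean-zero term removed. For $0\le k\le K$ define
\begin{equation}\label{eq:L}
L_k(a,\lambda)=T\Psi(0)-V_k-N_kD(\lambda)-\lambda^\top(Ta-S(t_k))-T\tilde r(a),\qquad L_k(a)=\max_{\lambda\in\Lambda}L_k(a,\lambda),
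\end{equation}
and let $q_k(a)$ be a maximizer. Thus $L_k(a)$ is the total loss from adopting target $a$ after time $t_k$, if the future is fluid. It is large whenever the target disagrees with past prices.

\begin{lemma}[Sunk cost]\label{lem:sunk}
There is a constant $C_0>0$ such that $Y_k(a)=L_k(a)+C_0Z$ satisfies, for all $k\le K$ and $a\in\R^m$,
\[
Z+Tg(a)+\sum_{j<k}n_j\norm{p(a)-\lambda_j}^2+N_k\norm{p(a)-q_k(a)}^2\lesssim Y_k(a).
\]
If $q_k(a)$ is not regular, then $N_k\lesssim Y_k(a)$.
\end{lemma}

Put $a_K=S(T)/T$ and $Y_k=Y_k(a_k)$. Since $L_K(a)=T\Psi(0)-V_K+T\bar\lambda\norm{a-a_K}-T\tilde r(a)$,
\begin{equation}\label{eq:end}
\min_aL_K(a)=L_K(a_K)=T\Psi(0)-V_K-T\tilde r(a_K).
\end{equation}
So $\E Y_K$ bounds the loss of the plan. The main point of the next lemma is (iii): although the target may jump, one re-solve raises the \emph{square root} of the loss by at most $O(\eta_k)$.

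\begin{lemma}[One epoch]\label{lem:step}
For $1\le k<K$ and $a\in\R^m$:
\begin{enumerate}
\item[(i)] $\norm{\lambda_k-p(a_k)}\lesssim\eps_k+\sqrt{Y_k/N_k}$.
\item[(ii)] $Y_k\lesssim Y_k(a)+N_k\eps_k(\norm{p(a_k)-p(a)}+\eps_k)$.
\item[(iii)] $\sqrt{Y_k}\le\sqrt{Y_k(a)}+C\eta_k$.
\item[(iv)] If $k\le K-2$ and $q_k(a_k)$ is regular, then $Y_{k+1}(a_k)\le Y_k+Cz_k$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Automatic commitment]\label{prop:lock}
For $1\le k<K$, on every sample path, $Y_K\lesssim Y_k+\big(\sum_{k<j<K}\eta_j\big)^2$.
\end{proposition}

In the first part of the horizon, $\eta_k$ is typically of order $T/t_k$. All changes of target after time $t$ thus cost about $(T/t)^2$ in total, for any regularizer. We use this near $t=T/\sqrt H$ and control the earlier epochs by Lemma~\ref{lem:curv}.

\begin{proposition}\label{prop:learn}
$\E Y_K\lesssim\log T+H$.
\end{proposition}

\begin{lemma}\label{lem:stop}
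$\E(T-\tau)\lesssim\E Y_K+\log T$.
\end{lemma}

One step remains. For non-concave $r$, the expected hindsight optimum can exceed the fluid value, because it selects its target after seeing the noise. We show that the excess is $O(H^{3/4})$.

\subsection{Lower bound and optimality of re-solving}

An algorithm tailored to one distribution has nothing to learn, so we state the lower bound on a neighborhood of $\cP$. Let $\cP_\theta$ be the law of the subsidized request $(f_t(x)+\theta^\top b_tx,\ b_t)$. Its dual function is $D(\cdot-\theta)$, its fluid reward is $F(a)+\theta^\top a$, and its integral \eqref{eq:I} is $I_T(\theta)$. Its gap function satisfies $\gap\le\gap_\theta+2\bar b\norm\theta$. Hence, for
\[
\norm\theta\le s_0:=\min\{1,\delta/(4\bar b)\},
\]
it satisfies Assumptions \ref{a:bdd}--\ref{a:dual} with $(\bar f,\bar p,\delta)$ replaced by $(\bar f+\bar b,\bar p+1,\delta/2)$. From now on we choose $M,\bar\lambda$ for these constants.

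\begin{assumption}[Noisy rewards]\label{a:noise}
There is $\mathcal L>0$ such that $\int(\sqrt{d\cP_\theta}-\sqrt{d\cP_{\theta'}})^2\le\mathcal L^2\norm{\theta-\theta'}^2$ for all $\theta,\theta'\in\mathbb B(0,s_0)$.
\end{assumption}

For accept/reject decisions, this holds when the conditional density of $v_t$ has bounded Fisher information for location. It is used only in lower bounds. For $0<s\le s_0$, let $\pi_s$ be the probability density proportional to $((s^2-\norm\theta^2)^+)^2$.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Under Assumptions \ref{a:bdd}--\ref{a:noise}, every algorithm $A$, which may know $\cP$ but not the subsidy, satisfies the following.
\begin{enumerate}
\item[(a)] If $h\ne0$ and $\norm{\theta\pm h}\le s_0$, then
\[
\sum_\pm\Reg(A|\cP_{\theta\pm h})\ge cJ_T(\theta,h)-C\Big(\log T+\sum_\pm I_T(\theta\pm h)^{3/4}\Big).
\]
\item[(b)] For every $0<s\le s_0$,
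\[
\E_{\theta\sim\pi_s}\Reg(A|\cP_\theta)\ge c\,\E_{\theta\sim\pi_s}I_T(\theta)-C(\log T+s^{-2}).
\]
\end{enumerate}
\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower}(b) give the following.

\begin{corollary}[Optimality near every instance]
Under Assumptions \ref{a:bdd}--\ref{a:noise}, Algorithm~\ref{alg} satisfies, for all $T$ and all $0<s\le s_0$,
\[
\E_{\theta\sim\pi_s}\Reg(A|\cP_\theta)\lesssim\inf_{A'}\E_{\theta\sim\pi_s}\Reg(A'|\cP_\theta)+\log T+s^{-2}.
\]
The competitor $A'$ may know $\cP$ and $s$.
\end{corollary}

The lower bound rests on a converse to Lemma~\ref{lem:sunk}: any good algorithm must stay close to a single good target throughout the horizon.

\begin{proposition}\label{prop:conv}
For any algorithm $A$, let $\bar y_t=t^{-1}\sum_{s\le t}b_sx_s$ and
\[
\Xi=\min_{a\in\cA}\Big\{T\gap(a)+\sum_{t=1}^T\norm{\bar y_t-a}^2\Big\}.
\]
Under Assumptions \ref{a:bdd}--\ref{a:dual}, $\E\,\Xi\lesssim\Reg(A|\cP)+\log T+I_T^{3/4}$.
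\end{proposition}

We then apply Le Cam's two-point method at every scale $\norm h$, and show that the costs of the different scales add up within $\Xi$.

\section{Applications}

Constants in this section may also depend on the instance described.

\subsection{A dichotomy for regularizers}

We use the following \emph{Gaussian linear program}. Let $\cX=[0,d]:=\prod_i[0,d_i]$, let $b_t$ be the identity, and let $f_t(x)=(\theta_0+\sigma\xi_t)^\top x$ with $\xi_t\sim N(0,\mathrm{Id})$ and $\sigma>0$. It satisfies Assumptions \ref{a:bdd}, \ref{a:dual} and \ref{a:noise} for every Lipschitz $r$ (Section~\ref{sec:pfdich}).

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix $d$ and a Lipschitz regularizer $r$. Consider distributions with nonnegative consumption that satisfy Assumptions \ref{a:bdd} and \ref{a:dual}.
\begin{enumerate}
\item[(a)] If $r$ is concave on $[0,d]$, Algorithm~\ref{alg} has regret $O(\log T)$ on each of them.
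\item[(b)] Otherwise it has regret $O(T^{2/3})$ on each of them, and some Gaussian linear program $\cP$ has
\[
\inf_A\sup_{\norm\theta\le s_0}\Reg(A|\cP_\theta)=\Theta(T^{2/3}).
\]
\end{enumerate}
The upper bounds are uniform over distributions sharing the constants in the assumptions. The last display holds for every instance satisfying Assumptions \ref{a:bdd}--\ref{a:noise} whose fluid problem has two optimal consumption rates.
\end{theorem}

\begin{remark}\label{rem:linear}
An algorithm that uses $r$ only through its conjugate can have linear regret. Take the Gaussian program with $m=d=\sigma=1$ and $\theta_0=0$. The regularizers $r_1=0$ and $r_2(a)=-4(a(1-a))^+$ have the same conjugate over any interval containing $[0,1]$, so such an algorithm acts identically on both. The rate $1/2$ is the unique optimum for $r_1$. It is not optimal for $r_2$, since $F(1/2)=(2\pi)^{-1/2}<1$ and $F(0)=0$. By compactness,
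\[
\Xi_1+\Xi_2\ge T\min_{a,a'}\{\gap_1(a)+\gap_2(a')+|a-a'|^2/2\}\ge cT .
\]
Proposition~\ref{prop:conv} now gives regret $\Omega(T)$ for one of the two regularizers.
\end{remark}

\subsection{Flat fluid optima}

Increasing returns can cancel the curvature of $F$ without creating a second optimum.

\begin{corollary}\label{cor:flat}
Let Assumptions \ref{a:bdd}--\ref{a:noise} hold and let $\ell>2$. Suppose that $\gap(a)\ge c\norm{a-a^*}^\ell$ on $\cA$, and that $\gap(a)\le C\norm{a-a^*}^\ell$ on some nontrivial segment in $\cA$ starting at $a^*$. With $s_T=T^{-(\ell-1)/(3\ell-4)}$,
\[
\inf_A\sup_{\norm\theta\le s_T}\Reg(A|\cP_\theta)=\Theta\big(T^{(2\ell-4)/(3\ell-4)}\big),
\]
and Algorithm~\ref{alg} attains this rate. Such instances exist for every real $\ell>2$.
\end{corollary}

\subsection{Typical instances}

\begin{corollary}\label{cor:generic}
Under Assumptions \ref{a:bdd}--\ref{a:dual}, Algorithm~\ref{alg} has regret $O(\log T)$ on $\cP_\theta$ for Lebesgue-almost every $\theta\in\mathbb B(0,s_0)$, with a constant depending on $\theta$. For fixed $s\le s_0$, its regret averaged over $\pi_s$ is $O(T^{1/3})$.
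\end{corollary}

\section{Discussion}

For regular requests, the regret beyond $\log T$ is determined by the curvature of the convex function $\Psi$. The integral $I_T$ is a truncated square function of second differences, of the kind used by Marcinkiewicz to study differentiability \citep{Stein}.

Several questions remain. The additive $\log T$ is necessary in the worst case \citep{Bray,MCTX}, but we do not identify the instances with smaller regret. We have not optimized the dependence on $m$, and the search for a target is exponential in $m$. Assumption 3.2 excludes optimal rates on the boundary of the domain of $F$, such as a resource that is never used. Finally, discontinuous regularizers such as fixed charges are not covered, since a single decision can then cost order $T$.

\newpage
\begin{center}
{\bf\Large Supplement to ``Optimal Online Allocation with Non-Concave Regularizers by Adaptive Re-Solving''}
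\end{center}

\section{Proofs of Main Results}

We repeatedly use $0\le B(\lambda,q)\le\beta\norm{\lambda-q}^2/2$ and the identity
\begin{equation}\label{eq:three}
B(\lambda,\lambda')=B(\lambda,q)+B(q,\lambda')+(\nabla D(q)-\nabla D(\lambda'))^\top(\lambda-q).
\end{equation}
We also use the standard fact that a closed convex function has a $\beta$-Lipschitz gradient if and only if its conjugate is $1/\beta$-strongly convex. It shows that $F$ is $1/\beta$-strongly concave. If $r$ is concave on $\cA$, it also gives $\Delta_h(\theta)\le\beta\norm h^2$. Using this for $T^{-1/2}\le\norm h\le1$ and \eqref{eq:worst} elsewhere, we obtain
\begin{equation}\label{eq:concave}
I_T\lesssim\log T\qquad\text{if $r$ is concave on }\cA .
\end{equation}

\subsection{Proof of Lemma \ref{lem:pen}}
We have $D(\lambda)=\max_u\{F(u)-\lambda^\top u\}$, so the minimax theorem gives
\[
\tilde F(a)=\max_u\{F(u)-\bar\lambda\norm{a-u}\}.
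\]
Let $u$ be a maximizer. Since $\tilde r$ is $(\bar\lambda-1)$-Lipschitz,
\[
\tilde F(a)+\tilde r(a)\le F(u)+\tilde r(u)-\norm{a-u}.
\]
Put $s=(\max_iu_i/d_i-1)^+$ and $a'=u/(1+s)$. Then $a'\preceq d$ and $\norm{u-a'}\le\bar bs$. Concavity, $F(u)\le\bar f$ and $F(0)\ge-\bar f$ give $F(a')\ge F(u)-2\bar fs$. Thus $a'\in\cA$, and by the choice of $M$,
\[
F(u)+\tilde r(u)\le F(a')+r(a')+(2\bar f+G\bar b-M)s\le F(a')+r(a')-\norm{u-a'}.
\]
The two displays prove the first claim, and in particular $g\ge0$. Finally, $\tilde F\ge F$ gives $g(a^*)\le0$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
Let $q$ be regular and $l=\norm{\lambda-q}\le2\bar\lambda$. Let $u(s)$, $0\le s\le l$, be the restriction of $D$ to the segment from $q$ to $\lambda$, parametrized by length. Then
\[
B(\lambda,q)=\int_0^l(l-s)u''(s)\,ds,\qquad B(q,\lambda)=\int_0^ls\,u''(s)\,ds .
\]
Almost everywhere $u''\ge0$, and $u''\ge\alpha$ on $[0,l\delta/(8\bar\lambda)]$. So (i) holds with $\gamma=\alpha\delta^2/(128\bar\lambda^2)$.

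Let $a'\in\cA$ have $\gap(a')\le\delta$, and let $p'$ be its price from Assumption 3.2. This price is regular. For any $a$, the optimality of $p(a)$ gives $B(p(a),p')\le(a'-a)^\top(p(a)-p')$. Hence
\[
\gamma\norm{p(a)-p'}\le\norm{a-a'}.
\]
Taking $a'=a^*$ shows $p^*=p'$ and proves (iii). For (ii), set $\delta_1=\min\{\delta,\gamma\delta/4\}$ and take $a'$ from Lemma~\ref{lem:pen}. Then $\norm{p(a)-p'}\le\delta/4$, so $\mathbb B(q,\delta/4)\subset\mathbb B(p',\delta)$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
We use the bracketing maximal inequality \citep[Corollary 19.35]{vdV}. If a class of functions is bounded by $\bar b$ and has $L^2$ bracketing numbers $N(u)$, then the expected supremum of its centered sample means over $t$ observations is at most a universal constant times $t^{-1/2}\int_0^{\bar b}\sqrt{1+\log N(u)}\,du$. We apply it to the right partial derivatives $\{\partial_i^+\phi_1(\lambda):\lambda\in\Lambda\}$, whose means are $\partial_iD(\lambda)$.

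Fix $q\in\R^m$ and $0<s\le1$. Let $v=-b_1\tilde x_1(q)$ and
\[
\psi(\lambda)=\phi_1(\lambda)-\phi_1(q)-v^\top(\lambda-q).
\]
This function is convex and nonnegative, with mean $B(\lambda,q)$. On the cube $q+[-2s,2s]^m$ it is at most the sum $U$ of its values at the vertices, and $\E U\lesssim s^2$. By convexity, every $\lambda\in q+[-s,s]^m$ satisfies
\[
|\partial_i^+\phi_1(\lambda)-v_i|\le w:=\min\{U/s,2\bar b\},\qquad\E w^2\le2\bar b\,\E U/s\lesssim s .
\]
Covering $\Lambda$ by $O(s^{-m})$ such cubes shows $N(u)\lesssim1+u^{-2m}$. The gradient of $e_t$ exists almost everywhere, so $\Lip(e_t)\le\sum_i\sup_\Lambda|\partial_i^+e_t|$. Thus $\E\Lip(e_t)\lesssim t^{-1/2}$.

Changing one request changes $\Lip(e_t)$ by at most $2\bar b/t$. McDiarmid's inequality therefore gives $\E\Lip(e_t)^4\lesssim t^{-2}$. The process $t\Lip(e_t)$ is a supremum of absolute values of martingales, so it is a submartingale. Doob's inequality gives $\E\max_{t\le s\le2t}\Lip(e_s)^4\lesssim t^{-2}$. Summing over $t,2t,4t,\dots$ completes the proof. \qed

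\subsection{Proof of Lemma \ref{lem:curv}}
Write $\Delta_h=\Delta_h(0)$, and let $h_0$ attain the maximum in $\kappa(\eps)$. By convexity, $\Delta_h\ge\Delta_{h_0}$ on a half-space $\{h:v^\top(h-h_0)\ge0\}$ with $\norm v=1$. This half-space contains $\mathbb B(2\eps v,\eps)$, on which $\eps\le\norm h\le3\eps$. Hence
\[
\min\{\kappa(\eps),T\eps^2\}^2\lesssim\int_{\eps\le\norm h\le3\eps}J_T(0,h)\frac{dh}{\norm h^m}.
\]
Take $H=1+CI_T$ with $C$ large. Then both the supremum of the left side over $\eps$ and its integral against $d\eps/\eps$ are less than $H$. For $\eps\ge\eps_\circ$ we have $(T\eps^2)^2\ge H$, so the minimum must equal $\kappa(\eps)$. This proves (i).

For (ii), let $\norm h\le1$ and take $a'$ from Lemma~\ref{lem:pen}. We have $\Psi(h)\ge\Psi(0)-\gap(a')+h^\top a'$ and $\Psi(-h)\ge\Psi(0)-h^\top a^*$. Therefore
\[
h^\top(a-a^*)-g(a)\le h^\top(a'-a^*)-\gap(a')\le\Delta_h .
\]
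If $\eps\le\gamma$, choose $h$ of length $\eps/\gamma$ in the direction of $a-a^*$. Lemma~\ref{lem:reg}(iii) gives
\[
\eps\norm{p(a)-p^*}-g(a)\le(\eps/\gamma)^2\kappa(\eps/\gamma).
\]
If $\eps>\gamma$, the left side is at most $2\bar\lambda\eps\lesssim\eps^2$. This proves the first inequality. For the second, (i) and the monotonicity of $x\kappa(x)$ give, for all $x>0$,
\[
x^2\kappa(x)\le\sqrt H\,(x^2+x\eps_\circ)\lesssim H^{3/4}(x^2+T^{-1}).\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:sunk}}
In epoch $j$ we have $f_t(\tilde x_t)-\lambda^\top b_t\tilde x_t=\phi_t(\lambda_j)+(\lambda_j-\lambda)^\top b_t\tilde x_t$. Summing gives
\[
V_k-\lambda^\top S(t_k)=t_kD(\lambda)-\Gamma_k(\lambda),\qquad\Gamma_k(\lambda):=\sum_{j<k}\big[n_jB(\lambda,\lambda_j)+(\lambda-\lambda_j)^\top\zeta_j\big].
\]
Thus
\begin{equation}\label{eq:Lid}
L_k(a,\lambda)=T\big[\Psi(0)-D(\lambda)-\lambda^\top a-\tilde r(a)\big]+\Gamma_k(\lambda).
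\end{equation}
By \eqref{eq:L}, $L_k(a,\cdot)$ is an affine function minus $N_kD$. First-order optimality of $q=q_k(a)$ gives
\begin{equation}\label{eq:foc}
L_k(a,\lambda)\le L_k(a)-N_kB(\lambda,q)\qquad(\lambda\in\Lambda).
\end{equation}
Taking $\lambda=p:=p(a)$ in both displays, we get
\[
L_k(a)\ge Tg(a)+\Gamma_k(p)+N_kB(p,q).
\]

If $g(a)\le\delta_1$, then $p$ is regular. So $B(p,q)\ge\gamma\norm{p-q}^2$, and Young's inequality gives
\[
\Gamma_k(p)\ge\frac\gamma2\sum_{j<k}n_j\norm{p-\lambda_j}^2-\frac Z{2\gamma}.
\]
If $g(a)>\delta_1$, then
\[
\Gamma_k(p)\ge-2\bar\lambda\sum_j\norm{\zeta_j}\ge-2\bar\lambda\sqrt{TZ}\ge-Tg(a)/2-CZ,
\]
and the squared-distance terms in the lemma total at most $4\bar\lambda^2T\lesssim Tg(a)$. In both cases the inequality follows for large $C_0$.

If $q$ is not regular, then $g(a)>\delta_1$ or $\norm{p-q}>\delta/4$. In either case, the inequality just proved gives $N_k\lesssim Y_k(a)$. \qed

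\subsection{Proof of Lemma \ref{lem:step}}
Write $N=N_k$, $\eps=\eps_k$ and $e=e_{t_k}$. Let $\hat L(a,\lambda)=L_k(a,\lambda)-Ne(\lambda)$ and $\hat L(a)=\max_{\lambda\in\Lambda}\hat L(a,\lambda)$. The objective in \eqref{eq:solve} is a constant minus $\hat L(a,\lambda)$. So $a_k$ minimizes $\hat L(\cdot)$, and $\lambda_k$ maximizes $\hat L(a_k,\cdot)$, each to within $N\eps^2$.

Let $\lambda$ maximize $\hat L(a,\cdot)$ to within $N\eps^2$, and put $q=q_k(a)$. By \eqref{eq:foc}, $B(\lambda,q)\le\eps\norm{\lambda-q}+\eps^2$. Hence
\begin{equation}\label{eq:close}
\norm{\lambda-q}\lesssim\eps\qquad\text{if $q$ is regular.}
\end{equation}
If $q$ is not regular, then $\norm{\lambda-q}\le2\bar\lambda\lesssim\sqrt{Y_k(a)/N}$ by Lemma~\ref{lem:sunk}. That lemma also gives $\norm{q-p(a)}\lesssim\sqrt{Y_k(a)/N}$. In all cases,
\begin{equation}\label{eq:close2}
\norm{\lambda-p(a)}\lesssim\eps+\sqrt{Y_k(a)/N},
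\end{equation}
which proves (i).

Now let $\hat q$ maximize $\hat L(a,\cdot)$ exactly. Then
\[
L_k(a_k)-Ne(q_k(a_k))\le\hat L(a_k)\le\hat L(a)+N\eps^2\le L_k(a)-Ne(\hat q)+N\eps^2 .
\]
So $Y_k-Y_k(a)\le N\eps\norm{q_k(a_k)-\hat q}+N\eps^2$. By Lemma~\ref{lem:sunk} and \eqref{eq:close2},
\begin{equation}\label{eq:compare}
Y_k-Y_k(a)\lesssim N\eps\bigg[\norm{p(a_k)-p(a)}+\eps+\frac{\sqrt{Y_k}+\sqrt{Y_k(a)}}{\sqrt N}\bigg].
\end{equation}
Young's inequality gives (ii).

For (iii), compare both $p(a_k)$ and $p(a)$ with $\lambda_{k-1}$. Lemma~\ref{lem:sunk} and \eqref{eq:sched} give
\[
\norm{p(a_k)-p(a)}\lesssim\big(\sqrt{Y_k}+\sqrt{Y_k(a)}\big)/\sqrt{n_k}.
\]
The other two terms in the bracket of \eqref{eq:compare} obey the same bound, since $n_k\eps^2\le Z\lesssim Y_k$ and $n_k\le N$. Dividing \eqref{eq:compare} by $\sqrt{Y_k}+\sqrt{Y_k(a)}$ proves (iii).

For (iv), put $q=q_k(a_k)$ and $w=n_k(\nabla D(q)-\nabla D(\lambda_k))+\zeta_k$. By \eqref{eq:Lid}, \eqref{eq:foc} and \eqref{eq:three},
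\[
L_{k+1}(a_k,\lambda)\le L_k(a_k)+\big[w^\top(\lambda-q)-N_{k+1}B(\lambda,q)\big]+\big[n_kB(q,\lambda_k)+(q-\lambda_k)^\top\zeta_k\big].
\]
By \eqref{eq:close}, the second bracket is at most $Cz_k$, and $\norm w^2\lesssim n_kz_k$. The first bracket is at most $\norm w^2/(4\gamma N_{k+1})\lesssim z_k$ by \eqref{eq:sched}. Maximizing over $\lambda$ proves (iv). \qed

\subsection{Proof of Proposition \ref{prop:lock}}
Let $k'$ be the first index in $\{k,\dots,K-1\}$ for which $q_{k'}(a_{k'})$ is not regular, or $K-1$ if there is none. Then $N_{k'}\lesssim Y_{k'}$, by Lemma~\ref{lem:sunk} and $N_{K-1}=1\le Z$. Since $|\Gamma_K-\Gamma_{k'}|\lesssim N_{k'}$ on $\Lambda$, equations \eqref{eq:end} and \eqref{eq:Lid} give
\[
Y_K\le Y_K(a_{k'})\le Y_{k'}+CN_{k'}\lesssim Y_{k'}.
\]
For $k\le j<k'$, Lemma~\ref{lem:step}(iii) and (iv) give
\[
\sqrt{Y_{j+1}}\le\sqrt{Y_j+Cz_j}+C\eta_{j+1}.
\]
For $x,y,z\ge0$ we have $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$. Induction therefore yields
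\[
\sqrt{Y_{k'}}\le\sqrt{Y_k+CZ}+C\sum_{k<j\le k'}\eta_j .
\]
The claim follows because $Z\lesssim Y_k$. \qed

\subsection{Proof of Proposition \ref{prop:learn}}
By \eqref{eq:worst}, $H\lesssim T^{2/3}$. We may assume $T\ge8\sqrt H$, since otherwise $T\lesssim1$ and the claim is trivial. Let $k_0$ be the largest index with $t_{k_0}\le T/(8\sqrt H)$, so that $t_{k_0}>T/(16\sqrt H)$. In this proof $1\le k\le k_0$. Then $n_k=t_k$ and $N_k\ge T/2$. The doubling epochs and the shrinking epochs each contribute a geometric series to the following sum:
\begin{equation}\label{eq:etasum}
\sum_{k<j<K}\eta_j\lesssim\eps_k\big(T/\sqrt{t_k}+\sqrt T\big)\lesssim\eta_k .
\end{equation}
Define
\[
W_k=Z+\sum_{j<k}n_j\norm{\lambda_j-p^*}^2,\qquad\rho_k=\norm{p(a_k)-p^*}.
\]

\noindent\textit{Step 1: the cost of returning to $a^*$.} Let $w=\sum_{j<k}[n_j(\nabla D(p^*)-\nabla D(\lambda_j))+\zeta_j]$. By \eqref{eq:Lid}, $g(a^*)=0$, $\nabla D(p^*)=-a^*$ and \eqref{eq:three},
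\[
L_k(a^*,\lambda)=-TB(\lambda,p^*)+\Gamma_k(\lambda)=-N_kB(\lambda,p^*)+w^\top(\lambda-p^*)+\Gamma_k(p^*).
\]
Smoothness and Cauchy--Schwarz give $\Gamma_k(p^*)\lesssim W_k$ and $\norm w^2\lesssim t_kW_k$. Since $p^*$ is regular and $t_k\le N_k$, we obtain $Y_k(a^*)\lesssim W_k$.

\medskip\noindent\textit{Step 2: a recursion for $W_k$.} By Lemma~\ref{lem:step}(ii) with $a=a^*$ and Lemma~\ref{lem:sunk}, there is a constant $C_1\ge\gamma$ with
\[
\max\{Y_k,Tg(a_k)\}\le C_1\big(W_k+T\eps_k\rho_k+T\eps_k^2\big).
\]
Put $\epsilon_k'=2C_1\eps_k/\gamma$, $\kappa_k=1+\kappa(\epsilon_k')$ and $\chi_k=t_k\eps_k^2\kappa_k^2$. Lemma~\ref{lem:curv}(ii) with $\eps=2C_1\eps_k$ gives
\[
2C_1T\eps_k\rho_k\le Tg(a_k)+CT\eps_k^2\kappa_k .
\]
Combining the last two displays,
\begin{equation}\label{eq:rhoY}
\rho_k\le\frac{W_k}{T\eps_k}+C\eps_k\kappa_k,\qquad Y_k\lesssim W_k+T\eps_k^2\kappa_k\lesssim W_k+\eta_k\sqrt{\chi_k}.
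\end{equation}
By Lemma~\ref{lem:step}(i), $W_{k+1}-W_k=t_k\norm{\lambda_k-p^*}^2\lesssim t_k(\rho_k^2+\eps_k^2+Y_k/T)$. Inserting \eqref{eq:rhoY} gives
\begin{equation}\label{eq:rec}
W_{k+1}\le\Big(1+C\frac{W_k}{\eta_k^2}+C\frac{t_k}T\Big)W_k+C\chi_k .
\end{equation}

\noindent\textit{Step 3: stopping the recursion.} Let $k_1$ be the first $k\le k_0$ with $W_k\ge\eta_k^2$, or $k_0$ if there is none. The sequence $W_k$ is nondecreasing, and $\eta_{k+1}^2\le\eta_k^2/2$ for $k<k_0$. Hence $\sum_{k<k_1}W_k/\eta_k^2\le2$. Also $\sum_{k\le k_0}t_k/T\le1$. So the factors in \eqref{eq:rec} for $k<k_1$ have a bounded product. As $W_1\lesssim Z$,
\[
W_{k_1}\lesssim Z+\sum_{k\le k_0}\chi_k .
\]
Proposition~\ref{prop:lock} holds pathwise, so it applies at the random index $k_1$. Using \eqref{eq:etasum}, \eqref{eq:rhoY} and $\eta_{k_1}^2\le W_{k_1}+\eta_{k_0}^2$, we get
\[
Y_K\lesssim W_{k_1}+\chi_{k_1}+\eta_{k_1}^2\lesssim Z+\sum_{k\le k_0}\chi_k+\eta_{k_0}^2 .
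\]

\noindent\textit{Step 4: expectations.} We have $\E Z\lesssim\log T$ and $\E\eta_{k_0}^2\lesssim T^2/t_{k_0}^2\lesssim H$. Since $\kappa(u)\ge\kappa(\epsilon_k')/2$ for $u\in[\epsilon_k',2\epsilon_k']$,
\[
\chi_k\lesssim t_k\eps_k^2+\int_{\epsilon_k'}^{2\epsilon_k'}t_ku^2\kappa(u)^2\frac{du}u .
\]
Here $\epsilon_k'\ge t_k^{-1/2}\ge\eps_\circ$. By Theorem~\ref{thm:conv}, $\mathbb P(2\epsilon_k'\ge u)\lesssim\min\{1,(t_ku^2)^{-2}\}$. Therefore
\[
\E\sum_{k\le k_0}\chi_k\lesssim\log T+\int_{\eps_\circ}^\infty\kappa(u)^2\sum_{k\le k_0}\min\{t_ku^2,(t_ku^2)^{-1}\}\frac{du}u .
\]
The inner sum is bounded because $t_k=2^{k-1}$. Lemma~\ref{lem:curv}(i) completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stop}}
Let $\lambda(s)$ be the price used in period $s$, and let $\omega(t)=\sum_{s\le t}(b_s\tilde x_s+\nabla D(\lambda(s)))$. This is a martingale with bounded increments. Azuma's inequality and a union bound over times and coordinates give
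\[
\E Z'\lesssim\log T,\qquad Z':=\max_{0\le t<T}\frac{\norm{\omega(T)-\omega(t)}^2}{T-t}.
\]
Put $Q=1+Y_K+Z'$ and $u=-\nabla D(p(a_K))$. Lemma~\ref{lem:sunk} gives $\sum_s\norm{\lambda(s)-p(a_K)}^2\lesssim Q$. By smoothness and Cauchy--Schwarz,
\[
\norm{S(T)-S(t)-(T-t)u}\lesssim\sqrt{(T-t)Q}\qquad(0\le t\le T).
\]
The case $t=0$ gives $\norm{a_K-u}\lesssim\sqrt{Q/T}$. Hence $\norm{S(t)-ta_K}\lesssim\sqrt{(T-t)Q}$ for all $t$. Lemmas \ref{lem:pen} and \ref{lem:sunk} also give $a_{K,i}\le d_i+g(a_K)\le d_i+CQ/T$. If $\tau<T$, then for some $i$,
\[
Td_i-\bar b<S_i(\tau)\le\tau d_i+CQ+C\sqrt{(T-\tau)Q}.
\]
Since $d_i\ge\underline d$, this implies $T-\tau\lesssim Q$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
The event $\{\tau<t\}$ is independent of request $t$. Abandoning the plan after $\tau$ therefore costs at most $(2\bar f+G\bar b)\E(T-\tau)$ in expectation. Also $\E\sum_tf_t(\tilde x_t)=\E V_K$ and $r\ge\tilde r$. By \eqref{eq:end}, Proposition~\ref{prop:learn} and Lemma~\ref{lem:stop},
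\[
T\Psi(0)-R(A|\cP)\le\E Y_K+C\,\E(T-\tau)\lesssim\log T+H .
\]
Now take an optimal solution of \eqref{eq:main}, with average consumption $a\preceq d$. Since $f_t(x_t)\le\phi_t(p(a))+p(a)^\top b_tx_t$, its objective divided by $T$ is at most
\begin{align*}
\bar D_T(p(a))+p(a)^\top a+\tilde r(a)&=\Psi(0)-g(a)+e_T(p(a))\\
&\le\Psi(0)+e_T(p^*)+\big[\Lip(e_T)\norm{p(a)-p^*}-g(a)\big].
\end{align*}
We have $\E e_T(p^*)=0$. By Lemma~\ref{lem:curv}(ii) and Theorem~\ref{thm:conv}, the bracket has expectation at most $CH^{3/4}/T$. Thus $R^*(\cP)\le T\Psi(0)+CH^{3/4}$. Both claims follow from $1\le H\lesssim1+I_T$. \qed

\subsection{Proof of Proposition \ref{prop:conv}}
We first show that
\begin{equation}\label{eq:hind}
R^*(\cP)\ge T\Psi(0)-C\log T .
\end{equation}
The regularizer $r'(a)=r(a^*)-G\norm{a-a^*}$ is concave, lies below $r$, and has the same optimal fluid value. Its gap function is at least $\gap$, so Assumption~\ref{a:dual} holds for it too. By Theorem~\ref{thm:upper} and \eqref{eq:concave}, Algorithm~\ref{alg} run with $r'$ earns at least $T\Psi(0)-C\log T$. Its actions are feasible and earn at least as much under $r$. This proves \eqref{eq:hind}.

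Now consider any algorithm. Let $u_t$ be the conditional mean of $b_tx_t$ given the first $t-1$ requests and the internal randomness. Since $f_t(x_t)\le\phi_t(\lambda)+\lambda^\top b_tx_t$ for all $\lambda$, the conditional mean of $f_t(x_t)$ is at most $F(u_t)$. Put $\bar u_t=t^{-1}\sum_{s\le t}u_s$ and $a=\bar y_T\preceq d$. Then
\[
\E(\bar u_t-\bar y_t)=0,\qquad\E\norm{\bar u_t-\bar y_t}^2\le\bar b^2/t .
\]
Strong concavity and the definition of $F$ give
\[
\sum_tF(u_t)\le TF(\bar u_T)-\frac1{2\beta}\sum_t\norm{u_t-\bar u_T}^2,\qquad F(\bar u_T)\le\tilde F(a)+p(a)^\top(\bar u_T-a).
\]
Consequently,
\[
R(A|\cP)\le T\Psi(0)-\E\Big[Tg(a)+\frac1{2\beta}\sum_t\norm{u_t-\bar u_T}^2\Big]+T\,\E\big[(p(a)-p^*)^\top(\bar u_T-a)\big].
\]
By Lemma~\ref{lem:curv}(ii) with $\eps=2\norm{\bar u_T-a}$, the last term is at most $\frac12\E Tg(a)+CH^{3/4}$. Together with \eqref{eq:hind}, this gives
\begin{equation}\label{eq:conv}
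\E\Big[Tg(a)+\sum_t\norm{u_t-\bar u_T}^2\Big]\lesssim\Reg(A|\cP)+\log T+I_T^{3/4}.
\end{equation}
Take $a'$ from Lemma~\ref{lem:pen}. Then $\gap(a')\le g(a)$ and $\norm{a-a'}^2\le2\bar b\,g(a)$. Write
\[
\bar y_t-a'=(\bar y_t-\bar u_t)+(\bar u_t-\bar u_T)+(\bar u_T-a)+(a-a').
\]
Hardy's inequality gives $\sum_t\norm{\bar u_t-\bar u_T}^2\le4\sum_t\norm{u_t-\bar u_T}^2$. The first and third differences contribute $O(\log T)$ in expectation to $\sum_t\norm{\bar y_t-a'}^2$. Evaluating the minimum in $\Xi$ at $a'$ and using \eqref{eq:conv} proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Under $\cP_\theta$, define $\Xi$ using $\gap_\theta$, and let $\hat a$ be its minimizer. Put $\nu(h)=(4\mathcal L\norm h)^{-2}$ and
\[
w(\theta,h)=\E_\theta\bigg[\min\Big\{\frac\Xi{T\norm h^2},\,T\norm h^2\Big\}^2+\sum_{\substack{t\le T\\ \nu(h)/2<t\le\nu(h)}}\norm{\bar y_t-\hat a}^2\bigg].
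\]
The first term is at most $\Xi$, and its integral against $dh/\norm h^m$ is a constant multiple of $\Xi$. Each $t$ appears in the sum only for $\norm h$ in an interval whose endpoints have ratio $\sqrt2$. Hence
\begin{equation}\label{eq:w}
w(\theta,h)\le2\,\E_\theta\Xi,\qquad\int w(\theta,h)\frac{dh}{\norm h^m}\lesssim\E_\theta\Xi .
\end{equation}

\noindent\textit{Step 1: one scale.} Suppose $\norm{\theta\pm h}\le s_0$ and $1\le\nu(h)\le T$. Squared Hellinger distance is subadditive over independent samples, and Hellinger distance bounds total variation. By Assumption~\ref{a:noise}, the laws of the first $\lfloor\nu(h)\rfloor$ requests under $\theta\pm h$ are thus within total variation $1/2$. Couple two runs of $A$ with the same internal randomness so that these requests agree with probability at least $1/2$. On that event, the runs have the same $\bar y_t$ for $t\le\nu(h)$.

Let $\Xi_\pm$ and $\hat a_\pm$ refer to the two runs. By the definition of the gap functions,
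\[
\sum_\pm\gap_{\theta\pm h}(\hat a_\pm)+h^\top(\hat a_+-\hat a_-)=\Delta_h(\theta)+\sum_\pm\gap_\theta(\hat a_\pm)\ge\Delta_h(\theta).
\]
On the coupling event it follows that, for every $t\le\nu(h)$,
\[
\frac{\Delta_h(\theta)}{\norm h^2}\le\sum_\pm\bigg[\frac{\Xi_\pm}{T\norm h^2}+\frac{\norm{\bar y_t-\hat a_\pm}}{\norm h}\bigg].
\]
Take the minimum with $T\norm h^2$, which is a subadditive operation, and square. Then average over the integers in $(\nu(h)/2,\nu(h)]$, of which there are at least $\nu(h)/4$. Taking expectations gives
\begin{equation}\label{eq:onescale}
J_T(\theta,h)\lesssim w(\theta+h,h)+w(\theta-h,h).
\end{equation}
On the remaining range, where $\nu(h)<1$ or $\nu(h)>T$, \eqref{eq:worst} bounds both $J_T(\theta,h)$ and its integral against $dh/\norm h^m$ by a constant. Part (a) follows from \eqref{eq:w}, \eqref{eq:onescale} and Proposition~\ref{prop:conv}.

\medskip\noindent\textit{Step 2: all scales.} For $\norm\theta<s$, put $l(\theta)=s-\norm\theta$. By \eqref{eq:worst}, the region $\norm h>l(\theta)/2$ contributes at most $Cl(\theta)^{-2}$ to $I_T(\theta)$. The form of $\pi_s$ gives $\E_{\pi_s}l(\theta)^{-2}\lesssim s^{-2}$. If $\norm h\le l(\theta)/2$, then
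\[
s^2-\norm{\theta\pm h}^2\ge s\,l(\theta)/2\ge(s^2-\norm\theta^2)/4,
\]
so $\pi_s(\theta)\le16\pi_s(\theta\pm h)$. Integrate \eqref{eq:onescale}, change variables from $\theta$ to $\theta\pm h$, and apply \eqref{eq:w} and Proposition~\ref{prop:conv}. This yields
\[
\E_{\pi_s}I_T(\theta)\lesssim s^{-2}+\E_{\pi_s}\E_\theta\Xi\lesssim s^{-2}+\log T+\E_{\pi_s}\big[\Reg(A|\cP_\theta)+I_T(\theta)^{3/4}\big].
\]
By Young's inequality, the term $I_T(\theta)^{3/4}$ can be absorbed into the left side at the cost of a constant. This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:dich}}\label{sec:pfdich}
Nonnegative consumption implies $\cA\subset[0,d]$. The upper bounds follow from Theorem~\ref{thm:upper}, \eqref{eq:concave} and \eqref{eq:worst}.

Suppose that $a_1\ne a_2$ are both fluid optimal. Let $h$ have length $T^{-1/3}$ and the direction of $a_1-a_2$. Then $\Delta_h(0)\ge\norm h\norm{a_1-a_2}$, so $J_T(0,h)\ge cT^{2/3}$. The error term in Theorem~\ref{thm:lower}(a) is $O(\sqrt T)$ by \eqref{eq:worst}. This gives the $\Omega(T^{2/3})$ bound.

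We next check the assumptions for the Gaussian program. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then
\[
-\partial_iD(\lambda)=d_i\Phi\big((\theta_{0,i}-\lambda_i)/\sigma\big),\qquad F(a)=\theta_0^\top a+\sigma\sum_id_i\,\varphi\big(\Phi^{-1}(a_i/d_i)\big),
\]
and $\cA=[0,d]$. The Hessian of $D$ is bounded, continuous and positive definite, and $-\nabla D$ is a homeomorphism onto the open box. The function $F$ is continuous on the box and has infinite inward slope at each face. As $r$ is Lipschitz, all maximizers of $F+r$ are interior. So for small $\delta$, the set $\{\gap\le\delta\}$ is a compact subset of the open box, and Assumption~\ref{a:dual} holds. Assumption~\ref{a:bdd} is immediate, and Assumption~\ref{a:noise} holds with $\mathcal L=1/(2\sigma)$.

Finally, let $r$ be non-concave on the box. Choose $\sigma$ so small that, with $\theta_0=0$, the function $U=F+r$ is still non-concave. By continuity, its concave envelope $\hat U$ exceeds $U$ at some interior point $a_0$. By Carath\'eodory's theorem and compactness, there are points $a_j$ and positive weights $w_j$ summing to one with
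\[
a_0=\sum_jw_ja_j,\qquad\hat U(a_0)=\sum_jw_jU(a_j).
\]
The $a_j$ are not all equal. Now choose $\theta_0$ so that $-\theta_0$ is a supergradient of $\hat U$ at $a_0$. Then $U(a)+\theta_0^\top a\le\hat U(a_0)+\theta_0^\top a_0$ on the box. Equality holds on average over the $a_j$, and hence at each of them. The Gaussian program with this $\theta_0$ has at least two fluid optima. \qed

\subsection{Proof of Corollary \ref{cor:flat}}
Let $\ell'=\ell/(\ell-1)\in(1,2)$. The lower bound on $\gap$ gives
\[
0\le\Psi(\theta)-\Psi(0)-\theta^\top a^*\le C\norm\theta^{\ell'}.
\]
Thus $\Delta_h(\theta)\le C\norm h^{\ell'}$ whenever $\norm\theta\le s_T\le\norm h$. By the choice of $s_T$,
\[
E_T:=T^2s_T^4=s_T^{2\ell'-4}=T^{(2\ell-4)/(3\ell-4)}.
\]
Splitting \eqref{eq:I} at $\norm h=s_T$ gives $I_T(\theta)\le CE_T$ for $\norm\theta\le s_T$. Theorem~\ref{thm:upper} gives the upper bound.

Let $v$ be the unit direction of the segment. The upper bound on $\gap$ gives $\Delta_{uv}(0)\ge cu^{\ell'}$ for small $u>0$. Hence $J_T(0,s_Tv)\ge cE_T$ for large $T$. The error term in Theorem~\ref{thm:lower}(a) is $O(\log T+E_T^{3/4})$, which gives the lower bound.

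For existence, take the Gaussian program with $\theta_0=0$, and put $a^*=d/2$. The function $F_1(a)=\min_{\norm\lambda\le1}\{D(\lambda)+\lambda^\top a\}$ is Lipschitz, is at least $F$, and equals $F$ near $a^*$. The regularizer $r(a)=-F_1(a)-\min\{\norm{a-a^*},\norm d\}^\ell$ has the required properties. \qed

\subsection{Proof of Corollary \ref{cor:generic}}
By Alexandrov's theorem, the finite convex function $\Psi$ has a second-order expansion at almost every $\theta$. At such a point, $\Delta_h(\theta)\le C_\theta\norm h^2$ for all $h$, since $\Psi$ is also Lipschitz. As in \eqref{eq:concave}, $I_T(\theta)=O(\log T)$.

The density $\pi_s$ has compact support and a Lipschitz gradient. So for $\norm h\le1$,
\[
\E_{\pi_s}\Delta_h(\theta)=\int\big(\Psi(\theta)-\Psi(0)\big)\big[\pi_s(\theta+h)+\pi_s(\theta-h)-2\pi_s(\theta)\big]d\theta\le C_s\norm h^2 .
\]
The same bound holds for $\norm h>1$ because $\Delta_h\le2\bar b\norm h$. Moreover,
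\[
J_T(\theta,h)\le\frac{\Delta_h(\theta)}{\norm h^2}\min\Big\{\frac{2\bar b}{\norm h},\,T\norm h^2\Big\}.
\]
Integrating gives $\E_{\pi_s}I_T(\theta)=O(T^{1/3})$. Both claims now follow from Theorem~\ref{thm:upper}. \qed

\end{document}
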